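# Coverage Floors for Feature Fitted Online Conformal Prediction with Instance-Normalized Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature fitted conformal prediction (FFDCI; Huang and Qiu, 2025) predicts error quantiles from the features of a frozen forecaster and corrects them with an online tracker. Many deep forecasters normalize each input window, so their features cannot see its scale. We determine what this costs in mean absolute coverage error (MACE) at lookback $l$ and horizon $j$.

We consider series with Lipschitz error distributions whose true error quantile stays in a fixed positive range. Both that quantile and the forecaster are homogeneous functions of the last $m$ observations, with $l\ge 8(m+j)$. A method that sees the scale can then have MACE zero. With scale-invariant features, the best worst-case long-run MACE is:

- $\Theta(1)$ for additive corrections, including FFDCI;
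- $\Theta((j/l)^{1/2})$ if the radius is any function of the features and a running miscoverage count, monotone in the count;
- $\Theta((j/l)^{1/3})$ if, in addition, the features enter only through the conditional error law and recent quantile ratios, as in exact quantile regression.

The lower bounds hold when the law of the series is known and no coverage constraint is imposed. The square-root rate is attained by a quantile head that cancels the tracker's noise.

## 1 Introduction

Prediction intervals for a deployed forecaster should meet two requirements. **Average coverage** asks that the frequency of misses approach $\alpha$. **Per-step coverage** asks that each interval miss with conditional probability close to $\alpha$. MACE measures the failure of the second requirement.

Huang and Qiu [1] address both without retraining the forecaster. Their method, FFDCI, fits a quantile head on the forecaster's features and adds an offset driven by past misses. Their Theorem 3.4 states that, with a suitable step size and errors bounded by $M$,

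$$MACE\le c\sqrt{\sigma+M(j+1)/T},$$

where $\sigma$ is the root mean square error of the head. This suggests that a better head and more validation data can push MACE toward zero.

However, instance normalization [2] is a standard part of the base models involved, such as iTransformer [3] and SOFTS [4]. When it is used, multiplying a window by a positive constant leaves the features unchanged. The head can see that the scale changed within the window, but the level of the scale must be stored in the tracker. We ask *how small MACE can be made under this division of labor*. Existing lower bounds do not answer this question, because they come from an unknown distribution or a hard coverage constraint (Appendix A).

Our contributions are as follows.

**Theoretical Contributions.** Under the assumptions in the abstract (Assumptions 3.2 and 3.3, with an exact reference quantile), we obtain the following worst-case rates. The classes are defined in Section 2.2.

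| Rules using normalized features | Best long-run MACE |
|---|---|
| Additive rules, including FFDCI | $\Theta(1)$ |
| Predictive tracking rules | $\Theta((j/l)^{1/3})$ |
| All tracking rules | $\Theta((j/l)^{1/2})$ |
| All bit rules | between $c/l$ and $C\log l/l$ |

We also show that multiplying a tracking rule's output by the window's scale leaves a square-root floor on a different series.

**Algorithmic Contributions.** We give two multiplicative variants of FFDCI that attain the second and third rows. Both keep an $O(1/T)$ average coverage guarantee on every sequence with bounded errors. The gap between their rates shows that the most accurate quantile predictor need not be the best head.

## 2 Method

### 2.1 Key idea

The following heuristic explains the square-root rate. The miscoverage count is a memory, and writing to it costs coverage error. Suppose two scale levels correspond to counts $W$ apart, and the level changes about every $l$ steps. Moving the count then costs about $W/l$ per step.

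The count also diffuses, with variance of order $j$ per step when $j$-step errors overlap. Holding it within width $W$ costs about $j/W$ per step. The two costs sum to at least order $\sqrt{j/l}$.

A head that only predicts quantiles pays more, because the diffusion passes into the radius. But whether a past error exceeded its true quantile is a scale-free event. The head can read these events from the normalized window and subtract their effect on the tracker.

### 2.2 Problem definition

Let $(y_t)_{t\in\mathbb Z}$ be a series in $\mathbb R^p$, let $\mathcal F_t=\sigma(y_i:i\le t)$, and let $x_t=(y_{t-l+1},\dots,y_t)$. We fix the first coordinate and a horizon $j\le l$. The forecaster $f$ has score

$$s_t=|y_{t+j,1}-f(x_t)|,$$

which is observed at time $t+j$. A rule chooses an $\mathcal F_t$-measurable radius $q_t$, where a negative radius means the empty set. Put $err_t=\mathbb I(s_t>q_t)$ and

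$$\delta_t=\big|P(s_t\le q_t\mid\mathcal F_t)-(1-\alpha)\big|,\qquad MACE_T=\frac1T\sum_{t=1}^T E\delta_t .$$

We read the probability in MACE as conditional on the past, as the Lipschitz assumption of [1] does. Any random seed is included in the conditioning.

Features $z_t=\phi(x_t)$ are **normalized** if $\phi(cx)=\phi(x)$ for all $c>0$. This covers joint or per-channel standardization followed by any network, ignoring the numerical stabilizer in the denominator. The most informative choice is $x/\|x\|$.

A **reference rule** is $Q_t=Q(y_{t-m+1},\dots,y_t)$, where $Q(cx)=cQ(x)$ for $c>0$. It is **exact** if $P(s_t\le Q_t\mid\mathcal F_t)=1-\alpha$. The ratios $\varrho_t=(Q_{t-k}/Q_t)_{0\le k\le l-m}$ are normalized features, although $Q_t$ is not.

We study four classes. All functions below are measurable and may depend on $t$, $T$ and the law of the series.

1. **Additive rules** have $q_t=g_t(z_t)+a_t$, where $a_t$ is any function of $(y_i)_{i<t}$ and $(s_i)_{i\le t-j}$. They include FFDCI and its ECI and SF-OGD variants [1].

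2. **Tracking rules** have
$$q_t=H_t(z_t,a_t),\qquad a_t=\sum_{i=1}^{t-j}\gamma_i(err_i-\alpha),\tag{1}$$
with $H_t$ nondecreasing in $a_t$. The steps are deterministic and positive, with $\gamma_{i'}/\gamma_i\in[1/2,2]$ for $i\le i'\le2i$. Constant steps and steps $i^{-b}$, $0\le b\le1$, qualify. Examples are FFDCI, ACI [5] on a frozen feature-based quantile model, and a monotone saturated integrator [6] added to a feature-based head.

3. **Predictive tracking rules** are tracking rules of the form $H_t(\nu_t,\varrho_t,a_t)$, where $\nu_t$ is the conditional law of $s_t$ given $z_t$. They include exact quantile regression at any collection of levels, followed by any monotone correction.

4. **Bit rules** have $q_t=H_t(z_t,err_1,\dots,err_{t-j})$, with no further restriction.

### 2.3 Build the quantile head

Let $h_t=\log Q_t$, $\xi_t=\mathbb I(s_t>Q_t)-\alpha$ and $w=\lfloor l/2\rfloor$. A bar denotes the average of the last $w$ values, as in $\bar h_t=w^{-1}\sum_{k=0}^{w-1}h_{t-k}$. The **plain** and **compensated** heads are

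$$g_t^{\rm pl}=h_t-\bar h_t,\qquad g_t^{\rm co}=g_t^{\rm pl}-\gamma\sum_{k=1}^{w-1}\Big(1-\frac kw\Big)\xi_{t-j-k+1}.\tag{2}$$

We clip $g_t^{\rm pl}$ to $[-\rho,\rho]$ and set it to zero where it is undefined. Under Assumption 3.2 below this has no effect, and both heads are functions of $x_t/\|x_t\|$.

### 2.4 Update the interval during deployment

**Algorithm 1.** Choose a head $g$ from (2) and parameters $\gamma,\beta>0$. At each $t\ge1$:

1. Compute $a_t=\gamma\sum_{i=1}^{t-j}(err_i-\alpha)$ and $r_t=g_t+a_t$.
2. If $r_t\ge-\beta$, output radius $e^{r_t}$. Otherwise output the empty set.

This is a tracking rule. With the plain head it is predictive.

### 2.5 Scope of the approach

A method that receives the window's scale as a separate input can output $Q_t$ directly, and none of our floors applies to it. The purpose of Algorithm 1 is to show that the floors are the true limits without that input.

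The two tracking lower bounds do not cover data-dependent step sizes or heads retrained online. Our statements concern FFDCI as described in [1], with normalization switched on. We have not examined its code.

## 3 Theoretical Results

### 3.1 Bound of average coverage

**Theorem 3.1.** On every sequence with $s_t\le M$, where $M\ge1$, Algorithm 1 with either head satisfies

$$\Big|\frac1T\sum_{t=1}^T err_t-\alpha\Big|\le\frac1T\Big(\frac{\rho+\beta+\log M}{\gamma}+w+j\Big).$$

### 3.2 Upper bounds of MACE

**Assumption 3.2.** The forecaster $f$ and the reference $Q$ are positively homogeneous functions of the last $m$ observations, and $l\ge8(m+j)$. Almost surely $1\le Q_t\le e^\rho$ for all $t$, where $\rho>0$.

**Assumption 3.3.** The map $r\mapsto P(s_t\le e^r\mid\mathcal F_t)$ is $L$-Lipschitz.

Assumption 3.3 follows from the boundedness and Lipschitz assumptions of [1]. We need no lower bound on the density, no stationarity, and no slow variation of $Q_t$.

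**Theorem 3.4.** Suppose Assumptions 3.2 and 3.3 hold and $z_t=x_t/\|x_t\|$. Let $\varepsilon_Q$ be the value of $\limsup_T MACE_T$ for the rule $q_t=Q_t$.

(a) With the plain head and suitable $\gamma,\beta$,
$$\limsup_T MACE_T\le2\varepsilon_Q+2(L\rho j/w)^{1/3}.$$

(b) With the compensated head, $\gamma=\sqrt{\rho/(2Ljw)}$ and $\beta=\gamma j$,
$$\limsup_T MACE_T\le2\varepsilon_Q+\big(1+\sqrt{8L\rho}\big)(j/w)^{1/2}.$$

(c) Some bit rule has $\limsup_T MACE_T\le2\varepsilon_Q+C\log l/l$, where $C$ depends only on $L\rho$.

The rule in (c) uses empty and infinite intervals to send messages to the tracker. It shows that the square-root floor below requires a restriction on the tracker.

### 3.3 Lower bounds of MACE

The examples are defined in Section 4.

**Theorem 3.5.** There are $c_\alpha,C_\alpha>0$ such that the following hold for all $1\le j\le l$, all normalized features and all $T\ge C_\alpha l$.

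(a) On Example 2, every additive rule has $MACE_T\ge\alpha(1-\alpha)/128$.

(b) On Example 1, every predictive tracking rule has $MACE_T\ge c_\alpha(j/l)^{1/3}$.

(c) On Example 1, every tracking rule has $MACE_T\ge c_\alpha(j/l)^{1/2}$.

(d) On Example 1, every bit rule has $MACE_T\ge c_\alpha/l$.

**Corollary 3.6.** Fix $\alpha$, $L\ge1$, $\rho\ge\log4$ and $p\ge3$. Let $l\ge8(m+j)$ and $z_t=x_t/\|x_t\|$. For each of the four classes, the value

$$\sup_{\text{series},\,f,\,Q}\ \inf_{\text{rule}}\ \limsup_T MACE_T$$

has the order shown in the table of Section 1. The supremum is over instances satisfying Assumptions 3.2 and 3.3 with $Q$ exact. The constants depend only on $\alpha,L,\rho$.

This follows from Theorems 3.4 and 3.5, since both examples are such instances and MACE is at most one.

A natural repair is to multiply the output by the window's scale, as is done for point forecasts. Outside Assumption 3.2, this repair has a floor too.

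**Proposition 3.7.** Let $\varsigma\ge0$ be positively homogeneous. Consider rules $q_t=\varsigma(x_t)H_t(z_t,a_t)$, with $z_t$ normalized and $H_t,a_t$ as in (1). On Example 3, whose true error quantile is constant, every such rule has $MACE_T\ge c_\alpha(j/l)^{1/2}$ for $j\le l$ and $T\ge C_\alpha l$.

All proofs are in Appendix B.

## 4 Examples

### 4.1 Common construction

Write $v=\alpha(1-\alpha)$ and set

$$n=2\lceil l/j\rceil+\lceil(384/v)^6\rceil,\qquad B=2nj.$$

Starting at time 1, divide $\mathbb Z$ into **runs** of $j$ steps and **epochs** of $2n$ runs. Times in the second half of an epoch are **quiet**.

Let $u_t$ be constant on each run, with independent values uniform on $[-\frac1{1-\alpha},\frac1{1-\alpha}]$. Independently, give each epoch its own level, uniform on $[1,2]$.

### 4.2 Three series

**Example 1 (switching scale).** Let $c_t$ be the level of the epoch containing $t$, and put

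$$y_t=\big(c_{t-j}u_{t-j},\ c_t,\ c_t\cdot(t\bmod B)\big),\qquad f=0,\qquad Q_t=|y_{t,2}|=c_t.$$

Since $u_t$ is independent of $\mathcal F_t$, the forecast is the conditional mean. We have $s_t=c_t|u_t|$ and

$$P(s_t\le q\mid\mathcal F_t)=\min\{1,(1-\alpha)q/c_t\}\qquad(q\ge0).\tag{3}$$

So $Q$ is exact and $L=1$. The third channel makes the phase visible in $x_t/\|x_t\|$. For these features, a single frozen head minimizing the population pinball loss, pooled over time, therefore outputs the quantile of $\nu_t$.

At a quiet time, $x_t$ is the current level times a function of $t$ and $(u_i)_{t-j-l<i\le t-j}$. Hence

$$\text{at a quiet time, }z_t\text{ is a function of }t\text{ and }(u_i)_{t-j-l<i\le t-j}\text{ alone.}\tag{4}$$

Every head thus has mean squared error at least $1/12$ at quiet times, and the bound of [1] stays constant. For $l\ge8(1+j)$, Theorems 3.4 and 3.5 give both the cube-root and the square-root rate on this one series.

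**Example 2 (switching scale with a fast pattern).** In Example 1, let $c_t$ be the epoch's level times $\zeta_t$, where the $\zeta_t$ are independent and uniform on $\{1,2\}$. Formula (3) still holds, now with $c_t\in[1,4]$.

**Example 3 (leading indicator).** Take $c_t$ from Example 1. Let the $\pi_t$ be independent and uniform on $[0,K]$, with $K=72l/(1-\alpha)$. Put

$$y_{t,2}=c_t\pi_t,\qquad y_{t+j,1}=y_{t-l+1,2}+u_t,\qquad f(x_t)=y_{t-l+1,2}.$$

Then $s_t=|u_t|$, and (3) holds with $1$ in place of $c_t$.

## 5 Conclusion

With normalized features, no improvement of the head brings the worst-case MACE of FFDCI's additive form to zero. Under our assumptions, a multiplicative correction reaches $(j/l)^{1/3}$, and exact quantile regression with a monotone tracker cannot do better. Cancelling the tracker's noise reaches $(j/l)^{1/2}$, which is optimal among tracking rules.

The practical lesson is to give the head the normalization statistics as inputs. Our constants are not optimized, and we make no numerical claim about the benchmarks in [1]. The logarithmic gap for bit rules remains open.

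## Appendix A Related Work

### A.1 Lower bounds for online conformal prediction

One line of work bounds the cost of learning an unknown quantile: under drift [7], with overlapping multi-step scores [11], or after an announced break [12]. Cube-root and square-root rates are familiar from such estimation problems. In Examples 1 and 2 the true quantile is an observed coordinate, so that cost is zero.

A second line [8, 9, 10] bounds the cost of enforcing average coverage. We impose no such constraint. In our proofs the count is confined because it must store the scale. Like [8], we work with disagreements between a rule and an oracle.

### A.2 Normalization and tracking

The information lost through normalization was noted for point forecasting in [14]. Scaling conformal scores by a predicted spread is classical [15]. A predictor combined with an integrator appears in [6], and delayed ACI is analyzed in [13]. We know of no earlier coverage lower bound caused by normalization.

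The compensated head applies the ideas of control variates and complementary filtering. Its analysis resembles perceptron-type bounds for a moving target [16]. The proof of Theorem 3.5(b) uses a discrete form of Tanaka's local time argument.

## Appendix B Proofs

Throughout, put
$$D_t=\mathbb I(s_t>Q_t)-err_t,\qquad \delta_t^Q=|E[\xi_t\mid\mathcal F_t]|.$$
Then $err_t-\alpha=\xi_t-D_t$ and $\delta_t\le\delta_t^Q+E[|D_t|\mid\mathcal F_t]$. Given $\mathcal F_t$, the variable $D_t$ has one sign. Hence $E|D_t|=E\delta_t$ when $Q$ is exact.

Let $\psi_b$ be the Huber function with $\psi_b(0)=0$ and $\psi_b'(x)=\max\{-1,\min\{1,x/b\}\}$. It is convex and 1-Lipschitz, its derivative is $1/b$-Lipschitz, and $0\le\psi_b(x)\le|x|$.

### B.1 Proof of Theorem 3.1

Let $S_t=\sum_{i=1}^t(err_i-\alpha)$ and $G=\rho+\gamma w$. Then $|g_t|\le G$ and $|\gamma S_{t-1}-a_t|\le\gamma(j-1)$.

If $\gamma S_{t-1}>G+\log M+\gamma(j-1)$, the radius exceeds $M$ and $S$ decreases. If $\gamma S_{t-1}<-G-\beta-\gamma(j-1)$, the set is empty and $S$ increases. Since $S_0=0$ and its steps have size at most one, $\gamma|S_T|\le G+\beta+\log M+\gamma j$. ∎

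### B.2 Proof of Theorem 3.4

Put $d_t=r_t-h_t$. Since $h_t\ge0$, the empty set is used only when $d_t<-\beta$. Therefore

$$d_tD_t\ge0,\qquad E[|D_t|\mid\mathcal F_t]\le L|d_t|\ \text{ whenever }|d_t|\le\beta.\tag{5}$$

**Lemma B.1.** Run Algorithm 1 with any adapted head such that $\mu_t=h_t-g_t$ is initially bounded and $|\mu_{t+1}-\mu_t|\le\omega$. For suitable $\gamma,\beta$,
$$\limsup_T MACE_T\le2\varepsilon_Q+2(Lj\omega)^{1/3}.$$
If the algorithm is run only on a deterministic subsequence of rounds, the same bound holds for their contribution to MACE.

*Proof.* Let $V_t=\gamma\sum_{i<t}(err_i-\alpha)-\mu_t$. At most $j-1$ outcomes are pending, so $|V_t-d_t|\le\gamma(j-1)$. The properties of $\psi_\beta$ give

$$\psi_\beta(V_{t+1})\le\psi_\beta(V_t)+\gamma\psi_\beta'(d_t)(\xi_t-D_t)+\gamma^2j/\beta+\omega.$$

We have $E[\psi_\beta'(d_t)\xi_t\mid\mathcal F_t]\le\delta_t^Q$. By (5),

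$$E[\psi_\beta'(d_t)D_t\mid\mathcal F_t]\ge E[|D_t|\mid\mathcal F_t]-L|d_t|(1-|d_t|/\beta)_+\ge E[|D_t|\mid\mathcal F_t]-L\beta/4.$$

Take expectations, sum over the rounds used, and divide by $\gamma T$:

$$\limsup_T\frac1T\sum_t E|D_t|\le\varepsilon_Q+\frac{L\beta}4+\frac{\gamma j}\beta+\frac\omega\gamma.$$

Set $\lambda=(Lj\omega/4)^{1/3}$, $\beta=4\lambda/L$ and $\gamma=\omega/\lambda$. Each of the last three terms equals $\lambda$, and $3\lambda\le2(Lj\omega)^{1/3}$. Finally, $E\delta_t\le E\delta_t^Q+E|D_t|$. ∎

**Part (a).** Here $\mu_t=\bar h_t$, so the lemma applies with $\omega=\rho/w$.

**Part (b).**

**Step 1: cancel the noise.** Define $\Xi_t$ for all $t\in\mathbb Z$ by $\Xi_j=0$ and $\Xi_t-\Xi_{t-1}=\xi_{t-j}$. The sum in (2) equals $\Xi_t-\bar\Xi_t$. For $t\ge j$ we have $a_t=\gamma\Xi_t-\gamma\sum_{i=1}^{t-j}D_i$, so

$$d_t=\gamma\bar\Xi_t-\bar h_t-\gamma\sum_{i=1}^{t-j}D_i.$$

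Let $V_t$ be the same expression with the sum extended to $t-1$. Then $|V_t-d_t|\le\gamma(j-1)$ and $V_{t+1}=V_t-\gamma D_t+\Delta_t$, where

$$|\Delta_t|\le\frac\rho w+\frac\gamma w\Big|\sum_{i=t+2-j-w}^{t+1-j}\xi_i\Big|.$$

**Step 2: count disagreements.** If $|d_t|>\gamma j$, then $V_t$ has the sign of $d_t$ and $|V_t|>\gamma$. In that case (5) gives $|V_t-\gamma D_t|=|V_t|-\gamma|D_t|$. In all cases, therefore,

$$|V_{t+1}|\le|V_t|-\gamma|D_t|+2\gamma|D_t|\,\mathbb I(|d_t|\le\gamma j)+|\Delta_t|.\tag{6}$$

Since $\beta=\gamma j$, the third term has expectation at most $2L\gamma^2j$.

**Step 3: sum.** The variable $\xi_i-E[\xi_i\mid\mathcal F_i]$ is $\mathcal F_{i+j}$-measurable and has variance at most $1/4$. Two such variables are uncorrelated at lag $j$ or more. A sum of $w$ consecutive ones thus has variance at most $wj/2$. Summing (6) gives

$$\limsup_T\frac1T\sum_t E|D_t|\le2L\gamma j+\frac\rho{\gamma w}+\sqrt{\frac j{2w}}+\varepsilon_Q.$$

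For the stated $\gamma$, the first two terms total $\sqrt{8L\rho j/w}$. Adding $\varepsilon_Q$ proves (b).

**Part (c).** Let $\kappa=\lceil4\log_2l\rceil$. We may assume $\kappa\le l/8$, since otherwise the claim is trivial. Use frames starting at $\tau_k=1+k\lfloor l/4\rfloor$. Each has length at least $\kappa+j$.

For $k\ge0$, quantize $h_{\tau_k}-h_{\tau_{k-1}}\in[-\rho,\rho]$ to a $\kappa$-bit value $e_k$, with error at most $\rho l^{-4}$. In the first $\kappa$ rounds of frame $k$, output empty or infinite intervals so that the values $err_t$ spell these bits. They all arrive before the next frame.

In the remaining rounds, run Algorithm 1 with

$$g_t=h_t-h_{\tau_{k-1}}+\sum_{0\le i<k}e_i.$$

Every difference of $h$ used here spans fewer than $l/2$ steps and is a function of $z_t$. So this is a bit rule.

The residual $h_t-g_t$ is constant within frames and changes by at most $\rho l^{-4}$ between them. By Lemma B.1, the ordinary rounds contribute at most $2\varepsilon_Q+2(L\rho)^{1/3}/l$. The signalling rounds contribute at most $\kappa/\lfloor l/4\rfloor$. ∎

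### B.3 Proof of Theorem 3.5

We condition on any random seed. From (3) and $c_t\le4$,

$$\delta_t\ge\frac v4\min\{1,|q_t-c_t|\}.\tag{7}$$

This also holds for negative radii.

Take $T\ge3B$. Complete epochs cover at least half of $[1,T]$. Disjoint pairs of consecutive complete epochs, omitting the first epoch, cover at least a third. Also $n$ is at most $l/j$ times a constant depending on $\alpha$. It therefore suffices to bound the average error in one such epoch or pair.

**Part (a).** Fix a quiet time $t$ in an epoch of level $C$. Condition on all the independent variables of Example 2 except $C$ and $\zeta_t$.

By normalization, the head's output is a function $g(\zeta_t)$. The offset is a function $a(C)$, because its inputs do not involve $\zeta_t$. The radius errors $g(\zeta)+a(C)-C\zeta$ at $\zeta=2$ and $\zeta=1$ differ by $g(2)-g(1)-C$. Averaging (7) over $\zeta_t$ gives

$$E\delta_t\ge\frac v8\,E\min\{1,|g(2)-g(1)-C|\}\ge\frac v8\int_0^{1/2}(1-2x)\,dx=\frac v{32}.$$

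At least a quarter of the times in $[1,T]$ are quiet, which proves (a).

**Part (b).** Fix an epoch $\{t_0+1,\dots,t_0+B\}$ with $t_0\ge B$ and level $C$. Let $\varepsilon$ be the average of $E\delta_t$ over it, and put $\bar\varepsilon=\varepsilon+n^{-1/2}$. We show that

$$\bar\varepsilon\ge\frac v{192}\,n^{-1/3}.\tag{8}$$

By the choice of $n$, this implies $\varepsilon\ge vn^{-1/3}/384$. We may assume $\eta:=96\bar\varepsilon/v\le1$, since otherwise (8) is immediate.

**Step 1: the count has a limited range.** The step sizes in the epoch differ by a factor of at most two. Rescale them to lie in $[1,2]$, absorbing the factor into $H_t$. Put

$$A_t=\sum_{i=t_0+1}^t\gamma_i(err_i-\alpha)=\sum_{i=t_0+1}^t\gamma_i(\xi_i-D_i).$$

The runs are independent and each has total weight at most $2j$. Throughout the epoch,

$$E|A_t|\le2j\sqrt{2nv}+2B\varepsilon\le4nj\bar\varepsilon.\tag{9}$$

**Step 2: two copies must stay close.** Let $\mathcal G=\sigma(c_i,u_i:i\le t_0)$. At a quiet time, $\varrho_t$ is the all-ones vector. By (4), $z_t$ is independent of $s_t$, so $\nu_t$ is deterministic. Thus $q_t=\tilde H_t(A_{t-j})$ for a nondecreasing, $\mathcal G$-measurable function $\tilde H_t$.

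Set $R=48nj\bar\varepsilon$ and $W=24R\eta=48^3nj\bar\varepsilon^2/v$. Since $n\bar\varepsilon^2\ge1$, we have $W\ge4j$. By monotonicity,

$$J_t=\{a\in[-R,R]:|\tilde H_t(a)-C|<\eta\}$$

is an interval. The level $C$ is uniform and independent of $\mathcal G$, so Fubini's theorem bounds the expected length of $J_t$ by $4R\eta$.

Keep $\mathcal G$ and $C$, resample the epoch's noise, and rerun the rule to obtain $A'$. If $A_{t-j}$ and $A'_{t-j}$ both lie in $J_t$, their distance is at most its length. Markov's inequality, (7) and (9) give

$$P(|A_{t-j}-A'_{t-j}|>W)\le\frac{8E\delta_t}{v\eta}+\frac{8nj\bar\varepsilon}R+\frac{4R\eta}W.$$

The average of $E\delta_t$ over quiet times is at most $2\varepsilon$. Each of the three terms therefore averages to at most $1/6$.

Let $Z_k=A_{t_0+kj}-A'_{t_0+kj}$. The difference $A-A'$ moves by at most 2 per step, so

$$\sum_{k=n}^{2n-1}P(|Z_k|\le W+2j)\ge n/2.\tag{10}$$

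**Step 3: staying close costs coverage error.** We can write

$$Z_{k+1}=Z_k+\Gamma_k(b_k-b_k')-N_k.$$

Here $\Gamma_k\in[j,2j]$ is the total weight of run $k+1$. The variables $b_k,b'_k$ indicate $|u|>1$ on that run in the two copies. They are independent Bernoulli$(\alpha)$ variables, independent of $Z_k$. The term $N_k$ is the sum of $\gamma_i(D_i-D_i')$ over the run, so $\sum_kE|N_k|\le8nj\varepsilon$.

Let $\psi=\psi_{2W}$. By convexity, adding $\Gamma_k(b_k-b'_k)$ cannot decrease the conditional mean of $\psi$. If $|Z_k|\le W+2j$, the step stays in the quadratic part of $\psi$, and the mean increases by at least $vj^2/(2W)$. Subtracting $N_k$ changes $\psi$ by at most $|N_k|$.

Using $Z_0=0$, (9) and (10),

$$8nj\bar\varepsilon\ge E|Z_{2n}|\ge E\psi(Z_{2n})\ge\frac{nvj^2}{4W}-8nj\bar\varepsilon.$$

Hence $\bar\varepsilon\ge vj/(64W)$, that is, $\bar\varepsilon^3\ge v^2/(192^3n)$. This implies (8).

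**Part (c).** Fix two consecutive epochs after the first, with levels $C,C'$. Let $\Lambda$ be the sum of $E\delta_i$ over both. Take a quiet time $t$ in the earlier epoch, and put $t'=t+B$ and $I=\{t-j+1,\dots,t'-j\}$. Rescale the steps so that $\gamma_i\in[1,2]$ on $I$.

**Step 1: thresholds that cannot see the level.** The count $a_t$ has finitely many possible values. Let $\theta_t$ be the least of them with $H_t(z_t,\cdot)\ge3/2$, or a fixed larger number if there is none. By monotonicity, $q_t\ge3/2$ exactly when $a_t\ge\theta_t$. Define $\theta_{t'}$ in the same way. Then

$$(a_{t'}-\theta_{t'})-(a_t-\theta_t)=X-\sum_{i\in I}\gamma_iD_i,\qquad X:=\sum_{i\in I}\gamma_i\xi_i-\theta_{t'}+\theta_t.\tag{11}$$

We have $\xi_i=\mathbb I(|u_i|>1)-\alpha$. Together with (4), this shows that $X$ depends only on $u$, so it is independent of $(C,C')$.

**Step 2: noise that neither window sees.** The indices $t-j+1,\dots,t'-j-l$ contain $n$ complete runs, none of which enters $z_t$ or $z_{t'}$. Given all other runs, $X$ is a constant plus $n$ independent centered terms. Each is bounded by $2j$, and their sum has standard deviation $\Sigma\ge j\sqrt{nv}$.

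By the Berry–Esseen theorem, the standardized sum is within Kolmogorov distance $\Sigma^{-3}\sum E|\text{term}|^3\le2j/\Sigma$ of a standard normal. Since $\sqrt{nv}\ge36$, for $\chi=j\sqrt{nv}/4$ we get

$$P(|X|<\chi)\le\frac1{2\sqrt{2\pi}}+\frac4{\sqrt{nv}}\le\frac12.$$

**Step 3: the noise points the wrong way.** By independence, the event

$$\{C\le\tfrac43,\ C'\ge\tfrac53,\ X\le-\chi\}\ \cup\ \{C\ge\tfrac53,\ C'\le\tfrac43,\ X\ge\chi\}$$

has probability at least $1/18$. Suppose it occurs, and that $|q_t-C|<1/9$ and $|q_{t'}-C'|<1/9$. Then the left side of (11) is positive in the first case and negative in the second. In both cases $\sum_{i\in I}|D_i|\ge\chi/2$.

Markov's inequality and (7) now give

$$\frac1{18}\le\frac{8\Lambda}{j\sqrt{nv}}+\frac{36}v(E\delta_t+E\delta_{t'}).\tag{12}$$

Average over the $nj$ quiet times $t$. The last term becomes at most $36\Lambda/(vnj)\le\Lambda/(j\sqrt{nv})$. Thus $\Lambda\ge j\sqrt{nv}/162$, and the average error over the $4nj$ steps is at least $\sqrt{v/n}/648$.

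**Part (d).** Fix an epoch of level $C$ and a quiet time $t$ in it. Let $\Lambda$ be the sum of $E\delta_i$ over the epoch.

Evaluate $H_t$ with each $err_i$ from this epoch replaced by $\mathbb I(|u_i|>1)$, and call the result $\tilde q_t$. By (4), $\tilde q_t$ is independent of $C$, so $P(|\tilde q_t-C|\ge1/4)\ge1/2$. It equals $q_t$ unless some $D_i$ in the epoch is nonzero. By (7),

$$1/2\le\Lambda+16E\delta_t/v\le(1+16/v)\Lambda.$$

Dividing by $B$ proves (d). ∎

### B.4 Proof of Proposition 3.7

Define $D_i$ and $\xi_i$ using the true quantile $1$, so that (7) holds with $1$ in place of $c_t$. Take $t,t',C,C'$ as in the proof of Theorem 3.5(c).

Since $nj\ge2l+j$, the $4l$ entries of $(x_t/C,\ x_{t'}/C')$ are distinct variables $\pi_i$, of which $2l$ are shifted. The shifts are determined by $(c,u)$ and have size at most $1/(1-\alpha)$. Given $(c,u)$, the law of these entries is therefore within total variation distance $2l/((1-\alpha)K)=1/36$ of the uniform law on $[0,K]^{4l}$.

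A conditional maximal coupling gives a pair $(\tilde x,\tilde x')$, independent of $(c,u)$, that equals $(x_t/C,\ x_{t'}/C')$ with probability at least $35/36$. On this event,

$$q_t/C=\varsigma(\tilde x)H_t(\phi(\tilde x),a_t),$$

and similarly at $t'$. Define $\theta_t,\theta_{t'}$ from these nondecreasing functions of the count, at threshold $2/3$. The variable $X$ in (11) is again independent of $(C,C')$. Step 2 applies after also conditioning on $(\tilde x,\tilde x')$.

If $|q_t-1|<1/9$, then $C\le4/3$ gives $q_t/C>2/3$, while $C\ge5/3$ gives $q_t/C<2/3$. So Step 3 applies with the high and low levels exchanged. After subtracting the probability that the coupling fails, (12) holds with $1/36$ on the left. The average error over the two epochs is at least $\sqrt{v/n}/1296$. ∎
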